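\documentclass{article}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand\wh{\widehat}
\newcommand\E{\mathbb{E}}
\newcommand\D{\mathcal{D}}
\newcommand\Rew{\mathcal{R}}
\newcommand\ind[1]{\mathbf{1}\{#1\}}
\newcommand\piopt{\pi_{\star}}
\newcommand\AMO{\ensuremath{\mathsf{AMO}}}
\newcommand\logpd{\ln(|\Pi|/\delta)}
\DeclareMathOperator{\Reg}{Reg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Taming the Monster by Committee:\\
A Short Proof of Oracle-Efficient Optimal Regret\\ for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Agarwal, Hsu, Kale, Langford, Li and
Schapire that optimal regret in the i.i.d.\ contextual bandit problem, with
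$K$ actions, $N$ policies and $T$ rounds, is attainable with
$\tilde O(\sqrt{KT/\log N})$ calls to a cost-sensitive classification
oracle. Our algorithm keeps a small unweighted committee of policies and
improves it by swapping one member at a time. Its analysis consists of an
averaging argument, three uses of one Chernoff bound, a recursion for a
single number, and Azuma's inequality. The regret bound holds with high
probability for all $T$ at once and loses no logarithmic factor. The bound on
oracle calls holds on every run.
\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly sees a context, picks one of $K$
actions, and is told the reward of that action alone. Its goal is to earn
nearly as much as the best policy in a class $\Pi$ of maps from contexts to
actions, and its shortfall after $T$ rounds is its regret. Exponential
weighting attains regret $O(\sqrt{KT\logpd})$ with probability $1-\delta$
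\citep{Exp4,Exp4p}, at the price of storing a weight for each policy.

For large classes, one would like to reach $\Pi$ only through an oracle that
solves supervised learning problems. \citet{Monster} showed that, on i.i.d.\
data, polynomially many oracle calls suffice for regret of this order, up to
logarithmic factors. \citet{Taming} then brought the number of calls down to
$\tilde O(\sqrt{KT/\logpd})$,\footnote{The notation $\tilde O$ hides
logarithmic factors in $T$ and $K$.} with regret
\[
  O\Bigl(\sqrt{KT\ln(T|\Pi|/\delta)}+K\ln(T|\Pi|/\delta)\Bigr).
\]
We give a new proof of their main theorem, in the following explicit form.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, there is an algorithm for the i.i.d.\ contextual
bandit problem with two properties. With probability at least $1-\delta$, for
all $T\ge1$, its regret after $T$ rounds is at most
$400\sqrt{KT\ln(33T|\Pi|/\delta)}$. On every run, it calls the optimization
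oracle at most $4\sqrt{KT/\logpd}\,\ln T$ times in the first $T$ rounds.
\end{theorem}

\paragraph{Motivation and related work.}
The closest work is that of \citet{Taming}, and we keep its plan: proceed in
epochs, and use the oracle and a potential function to find a mixture of
policies that earns well and keeps importance weights small. Their proof has
three demanding steps (lemma numbers refer to the arXiv version).
\begin{enumerate}
\item Empirical and true variances are compared uniformly over \emph{all}
distributions on $\Pi$. This needs a sparse approximation argument, for
which they refer to \citet{Monster} (Lemma~10).
\item The true and estimated regrets of \emph{every} policy are bounded in
terms of each other, by a two-sided induction that involves the variances of
all earlier epochs (Lemmas~12 and~13).
\item The mixture is found by coordinate descent with a tuned step size and
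a rescaling step. Each needs its own analytic estimate of a relative entropy
potential (Lemmas~6 and~7).
\end{enumerate}

The later approaches that we know of do not yield Theorem~\ref{thm:main}.
\citet{Falcon} have a simpler algorithm, but assume a realizable reward model
and a regression oracle; see also \citet{QinZhang}. \citet{Marinov} obtains
first-order bounds, and \citet{BH} handle adversarial losses given a sampler
for contexts. These two works solve harder problems, with regret bounds that
hold in expectation and carry extra logarithmic factors.

Our ingredients have precedents. The reward estimator is the logarithmic
smoothing of \citet{LS}, and the two deviation bounds that we reprove for it
are theirs. It refines implicit exploration \citep{Neu}. That such estimators
need only the optimal policy to be well explored is known in offline learning
\citep{GNP,LS}. Our harmonic potential is that of \citet{Rosenthal} for
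congestion games, and is also the score used in proportional approval voting.
The swap argument is adapted from the analysis of that voting rule by
\citet{Aziz17,Aziz18}. A union bound over unweighted mixtures is one part of
step~1 above, and such mixtures are played by the unanalyzed Online Cover
heuristic of \citet{Taming}. Finally, our constraint \eqref{eq:op} is a
discrete form of the optimality condition for log-barrier regularization,
which underlies their potential function.

\paragraph{Main contributions.}
We combine these ingredients into an algorithm for which none of the three
steps is needed.
\begin{enumerate}
\item The algorithm only ever plays unweighted committees of a prescribed
size. There are few enough of these for a plain union bound, so nothing has
to be approximated.
\item The estimator does not significantly overrate any policy, however
poorly explored. We therefore track one variance, that of the optimal policy,
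and one inequality carries it from each epoch to the next.
\item The committee is found by swaps. The change in potential is given by an
identity, and progress follows by averaging. There is no step size, rescaling
or Taylor expansion.
\end{enumerate}
The only results we use without proof are the inequalities of Markov and
Azuma--Hoeffding.

\section{Preliminaries}

\subsection{Learning Setting}

Let $A$ be a set of $K$ actions, $X$ a context space, and $\Pi\subseteq A^X$
a finite class of policies. To avoid trivialities, assume $K,|\Pi|\ge2$. The
pairs $(x_t,r_t)\in X\times[0,1]^A$ are independent draws from an unknown
distribution $\D$. In round $t$ the learner sees $x_t$, draws $a_t$ from a
distribution $p_t$ of its choice, and sees $r_t(a_t)$.

Write $\Rew(\pi):=\E_{(x,r)\sim\D}[r(\pi(x))]$, fix a maximizer
$\piopt\in\Pi$ of $\Rew$, and put $\Reg(\pi):=\Rew(\piopt)-\Rew(\pi)\ge0$.
The learner's regret after $T$ rounds is
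\[
  \sum_{t=1}^T\bigl(r_t(\piopt(x_t))-r_t(a_t)\bigr).
\]
A \emph{history} $H$ is the list of records $(x_t,a_t,r_t(a_t),p_t(a_t))$
from a set of rounds. We write $t\in H$ for these rounds, and
$\wh\E_{x\sim H}$ for the average over their contexts.

\subsection{Smoothed Inverse Propensity Scoring}

Given a history $H$ and a scale $L>0$, the estimator of \citet{LS} is
\begin{equation}\label{eq:est}
  \wh\Rew(\pi):=\frac1{|H|}\sum_{t\in H}\hat r_t(\pi(x_t)),
  \qquad
  \hat r_t(a):=L\ln\Bigl(1+\frac{r_t(a_t)\ind{a=a_t}}{L\,p_t(a_t)}\Bigr).
\end{equation}
Replacing $\ln(1+z)$ by $z$ would give the usual unbiased estimate.

\subsection{Optimization Oracle}

We use the same oracle as \citet{Monster} and \citet{Taming}.

\begin{definition}
The oracle \AMO\ takes a finite list of contexts $x_i\in X$ with nonnegative
reward vectors $\tilde r_i\in\mathbb{R}_+^A$, and returns a policy
$\pi\in\Pi$ maximizing $\sum_i\tilde r_i(\pi(x_i))$.
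\end{definition}

\subsection{Committees and Smoothing}

A \emph{committee} $S$ is a finite multiset of policies. Members are always
counted with multiplicity, and $S+\pi$ and $S-\sigma$ denote $S$ with one
member added or removed. For a function $f$ on $\Pi$, let $f(S)$ be its
average over the members, with $f(\emptyset):=0$.

Let $c_S(x,a)$ be the number of members that choose action $a$ on context
$x$. To \emph{play} $S$ is to draw the action from
\[
  p_S(a|x):=\frac{1+c_S(x,a)}{K+|S|}.
\]
Equivalently, we act uniformly at random with probability $K/(K+|S|)$, and
otherwise follow a random member. The expected regret of such a round is
therefore at most
\begin{equation}\label{eq:round}
  \frac{K}{K+|S|}+\Reg(S).
\end{equation}
We measure how poorly $S$ explores a policy $\pi$ by the true and empirical
\emph{variance terms}
\[
  V_S(\pi):=\E_{(x,r)\sim\D}\Bigl[\frac1{1+c_S(x,\pi(x))}\Bigr],
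  \qquad
  \wh V_S(\pi):=\wh\E_{x\sim H}\Bigl[\frac1{1+c_S(x,\pi(x))}\Bigr].
\]

\section{Algorithm and Main Results}

Algorithm~\ref{alg:main} plays a fixed committee $S_m$ throughout epoch $m$,
where $K+|S_m|=2^mK$. It then uses the data of that epoch alone to choose the
next committee, by solving the problem (OP) below. This problem asks that no
policy look much better than the committee's average, even after receiving a
bonus for being poorly explored.

\begin{algorithm}[ht]
\caption{Contextual bandits by committee}
\label{alg:main}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{input}}
\REQUIRE Failure probability $\delta\in(0,1)$.
\STATE Set $S_0:=\emptyset$. Define
  $d_m:=m+\lceil\ln(12|\Pi|/\delta)\rceil$ and $n_m:=4^mKd_m$.
\FOR{\textbf{epoch} $m=0,1,2,\dotsc$}
  \STATE Play $S_m$ for $n_m$ rounds, and let $H$ be the history of these
    rounds.
  \STATE Form $\wh\Rew$ from $H$ by \eqref{eq:est}, with scale $L:=2^mK$.
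  \STATE Let $S_{m+1}$ be the solution to (OP) of size $M:=(2^{m+1}-1)K$
    found by Algorithm~\ref{alg:swap}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\centerline{\textbf{Optimization Problem} (OP)}
Given $H$, $\wh\Rew$ and $M$, define $G_S(\pi):=\wh\Rew(\pi)+8\wh V_S(\pi)$.
Find a committee $S$ of size $M$ with
\begin{equation}\label{eq:op}
  G_S(\pi)\ \le\ \wh\Rew(S)+\frac{16K}{M}\qquad\text{for all }\pi\in\Pi.
\end{equation}
\end{minipage}}
\end{center}

The first half of Theorem~\ref{thm:main} is the following bound, proved in
Section~\ref{sec:regret}. It holds whichever solutions to (OP) are used.

\begin{theorem}\label{thm:regret}
With probability at least $1-\delta$, for all $T\ge1$, the regret of
Algorithm~\ref{alg:main} after $T$ rounds is at most
$400\sqrt{KT\ln(33T|\Pi|/\delta)}$.
\end{theorem}

\subsection{Solving (OP) via Swaps}

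As long as some policy violates \eqref{eq:op}, Algorithm~\ref{alg:swap} gives
it the seat of the least useful member. Section~\ref{sec:opt} proves that
this stops quickly.

\begin{theorem}\label{thm:swap}
Let $M$ be a positive multiple of $K$, and let $h(k):=\sum_{i=1}^k1/i$.
Algorithm~\ref{alg:swap} returns a solution to (OP) after at most
$M\,h(M/K)$ swaps.
\end{theorem}

\begin{algorithm}[ht]
\caption{Swap algorithm}
\label{alg:swap}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{input}}
\REQUIRE History $H$, estimator $\wh\Rew$, size $M$.
\STATE Let $S$ consist of $M$ copies of a policy maximizing $\wh\Rew$.
\LOOP
  \STATE Find a policy $\pi\in\Pi$ maximizing $G_S(\pi)$.
  \STATE If $G_S(\pi)\le\wh\Rew(S)+16K/M$, return $S$.
  \STATE Find a member $\sigma\in S$ minimizing $G_{S-\sigma}(\sigma)$, and
    set $S:=S-\sigma+\pi$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

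\subsection{Using an Optimization Oracle}

One call to \AMO\ on the pairs $(x_t,\hat r_t)$, $t\in H$, maximizes
$\wh\Rew$. One call with the nonnegative rewards
\[
  \tilde r_t(a):=\hat r_t(a)+\frac8{1+c_S(x_t,a)}
\]
maximizes $G_S$. The member $\sigma$ is found by inspecting the committee. So
the number of calls made by Algorithm~\ref{alg:swap} is the number of swaps
plus two.

\subsection{Epoch Schedule}

Since $d_m\ge3$, we have $n_m\ge e^{m+1}$. Also $n_m\ge4^mK\logpd$. Hence, if
epoch $m$ is complete by round $T$, then
\begin{equation}\label{eq:epochs}
  m+1\le\ln T
  \qquad\text{and}\qquad
  2^mK\le\sqrt{KT/\logpd}.
\end{equation}
This gives the second half of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:calls}
In the first $T$ rounds, Algorithm~\ref{alg:main} calls \AMO\ at most
$4\sqrt{KT/\logpd}\,\ln T$ times.
\end{lemma}

\begin{proof}
Calls occur only when an epoch is complete. By Theorem~\ref{thm:swap} and
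$h(2^{m+1}-1)\le m+1$, epoch $m$ accounts for at most
$(m+1)(2^{m+1}-1)K+2\le2^{m+1}K\ln T$ of them. Sum this geometric series and
apply \eqref{eq:epochs} to the last complete epoch.
\end{proof}

\subsection{Computational Complexity}

Outside the oracle, a direct implementation spends $O(|H|(K+M))$ time on each
swap. Appendix~\ref{app:details} shows how lazy updates bring the total to
$O(T)+\tilde O(\sqrt{(KT)^3/\logpd})$, as in \citet{Taming}. That appendix
plays no part in the proof of Theorem~\ref{thm:main}.

\section{Regret Analysis}
\label{sec:regret}

Let $v_m:=V_{S_m}(\piopt)$. We need three deviation bounds, which
Appendix~\ref{app:deviation} derives from Markov's inequality.

\begin{lemma}\label{lem:dev}
With probability at least $1-\delta/2$, the estimates formed at the end of
each epoch $m\ge0$ satisfy
\begin{align}
  \wh\Rew(\pi)&\le\Rew(\pi)+2^{-m}
    &&\text{for all }\pi\in\Pi,\label{eq:upper}\\
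  \wh\Rew(\piopt)&\ge\Rew(\piopt)-v_m-2^{-m},\label{eq:lower}\\
  \wh V_S(\piopt)&\ge\tfrac12V_S(\piopt)-2\cdot2^{-m}
    &&\text{for all $S$ of size }(2^{m+1}-1)K.\label{eq:var}
\end{align}
\end{lemma}

Substituting these into the constraint for $\piopt$ controls regret and
variance together.

\begin{lemma}\label{lem:rec}
On the event of Lemma~\ref{lem:dev}, we have
$\Reg(S_m)+4v_m\le136\cdot2^{-m}$ for all $m\ge0$.
\end{lemma}

\begin{proof}
For $m=0$ the left side equals $4$. Suppose the claim holds for $m$, so that
$v_m\le34\cdot2^{-m}$. Since $K/|S_{m+1}|\le2^{-m}$, constraint \eqref{eq:op}
at $\pi=\piopt$ gives
\[
  \wh\Rew(\piopt)+8\wh V_{S_{m+1}}(\piopt)\le\wh\Rew(S_{m+1})+16\cdot2^{-m}.
\]
Apply \eqref{eq:lower} and \eqref{eq:var} on the left, and apply
\eqref{eq:upper} to each member on the right. After rearranging,
\[
  \Reg(S_{m+1})+4v_{m+1}\ \le\ v_m+(1+16+1+16)\,2^{-m}
  \ \le\ 136\cdot2^{-(m+1)}.\qedhere
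\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $X_t:=r_t(\piopt(x_t))-r_t(a_t)$, let $\bar X_t$ be its conditional mean
given the earlier rounds, and put $\ell:=\ln(33T|\Pi|/\delta)$. Consider a
round $t\le T$ in epoch $m$. Then $t\le n_0+\dots+n_m\le2\cdot4^mKd_m$.
Moreover $m\le\ln T$ by \eqref{eq:epochs}, so $d_m\le\ell$. On the event of
Lemma~\ref{lem:dev}, the bound \eqref{eq:round} and Lemma~\ref{lem:rec} give
\[
  \bar X_t\le137\cdot2^{-m}\le137\sqrt{2K\ell/t},
  \qquad\text{and hence}\qquad
  \sum_{t=1}^T\bar X_t\le274\sqrt{2KT\ell}.
\]
As $X_t\in[-1,1]$, the Azuma--Hoeffding inequality states that
$\sum_{t=1}^T(X_t-\bar X_t)\le\sqrt{2T\ln(1/\eta)}$ with probability at least
$1-\eta$. With $\eta:=\delta/(4T^2)$ this deviation is at most
$2\sqrt{T\ell}$, and the failure probabilities sum over all $T$ to less than
$\delta/2$. Finally, $274\sqrt2+2<400$.
\end{proof}

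\section{Analysis of the Optimization Algorithm}
\label{sec:opt}

We measure progress by the potential
\[
  \Phi(S):=\sum_{\sigma\in S}\wh\Rew(\sigma)
  +8\,\wh\E_{x\sim H}\Bigl[\sum_{a\in A}h\bigl(c_S(x,a)\bigr)\Bigr].
\]
Adding a policy raises one count per context by one, and
$h(c+1)-h(c)=1/(1+c)$. Thus, for every committee $S$ and policy $\pi$,
\begin{equation}\label{eq:marginal}
  \Phi(S+\pi)-\Phi(S)=G_S(\pi).
\end{equation}

\begin{lemma}\label{lem:progress}
Each swap in Algorithm~\ref{alg:swap} increases $\Phi$ by more than $8K/M$.
\end{lemma}

\begin{proof}
By \eqref{eq:marginal}, the increase is
$G_{S-\sigma}(\pi)-G_{S-\sigma}(\sigma)$. Removing a member cannot raise a
count, and the algorithm did not return, so
\[
  G_{S-\sigma}(\pi)\ge G_S(\pi)>\wh\Rew(S)+\frac{16K}M.
\]
For each context $x$, the sum $\sum_{\rho\in S}1/c_S(x,\rho(x))$ is the
number of distinct actions that the members choose on $x$, which is at most
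$K$. Since a minimum is at most an average,
\[
  G_{S-\sigma}(\sigma)\le\frac1M\sum_{\rho\in S}G_{S-\rho}(\rho)
  =\wh\Rew(S)+\frac8M\,\wh\E_{x\sim H}
    \Bigl[\sum_{\rho\in S}\frac1{c_S(x,\rho(x))}\Bigr]
  \le\wh\Rew(S)+\frac{8K}M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Initially $\Phi(S)\ge M\max_\pi\wh\Rew(\pi)$. The $K$ counts on a context sum
to $M$, and $h$ has decreasing increments, so $\sum_ah(c_S(x,a))$ is largest
when the counts are equal. Hence
$\Phi(S)\le M\max_\pi\wh\Rew(\pi)+8K\,h(M/K)$ throughout. By
Lemma~\ref{lem:progress} there are at most $M\,h(M/K)$ swaps. The stopping
test is exactly \eqref{eq:op}.
\end{proof}

\section{Conclusions}

The regret and oracle guarantees of \citet{Taming} follow from a single
constraint on an unweighted committee. Swaps enforce the constraint without
enlarging the committee, and this is why a direct union bound costs no
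logarithmic factor. The regret analysis then uses the constraint for the
optimal policy only. Our algorithm differs from theirs, and we have not
revisited their supplementary results on other epoch schedules, warm starts
and support size.

\appendix

\section{Omitted Algorithm Details}
\label{app:details}

This appendix concerns running time only. We charge unit cost for an
arithmetic operation, a random draw, or the evaluation of a policy on a
context. Let $n:=|H|$, and note that $M\le n$ in Algorithm~\ref{alg:main}.

The expensive step is the choice of $\sigma$, and an approximate choice is
enough. For each pair $(t,a)$, keep a linked list of the members that choose
$a$ on $x_t$, its length $c$, and a stale value
$\tilde c(t,a)\in[2c/3,c]$. Remove the member that minimizes the stored score
\[
  \tilde G(\sigma):=\wh\Rew(\sigma)
  +\frac8n\sum_{t\in H}\frac1{\tilde c(t,\sigma(x_t))}.
\]
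This score is at least $G_{S-\sigma}(\sigma)$, and its average over $S$ is at
most $\wh\Rew(S)+12K/M$. As in Lemma~\ref{lem:progress}, each swap then gains
more than $4K/M$. So the bounds on swaps and oracle calls at most double, and
the output still solves (OP).

Set $\tilde c:=5c/6$ initially and whenever $\tilde c$ falls outside its
interval. Such a reset takes $O(1+c)$ time, including the corrections to the
scores. If the count was $c_0$ when $\tilde c$ was last set, then a reset
requires $c>5c_0/4$ or $c<5c_0/6$. In either case the count has changed at
least $\max\{1,c/5\}$ times in between. A swap changes at most $2n$ counts, so
it takes $O(n)$ amortized time, plus $O(nK)$ to write the next oracle query.

Computing the $\hat r_t$ and initializing the lists takes $O(nM)$ time per
complete epoch, and drawing an action takes $O(1)$ time. Summing as in
Lemma~\ref{lem:calls}, the total is
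$O\bigl(T+\sqrt{(KT)^3/\logpd}\,\ln T\bigr)$.

\section{Deviation Inequalities}
\label{app:deviation}

If $Y_1,\dots,Y_n$ are i.i.d.\ and $\E[e^{Y_1}]\le1+u$, then
$\E[e^{\sum_tY_t}]\le e^{nu}$. Markov's inequality gives the Chernoff bound
\begin{equation}\label{eq:chernoff}
  \Pr\Bigl[\frac1n\sum_tY_t>u+\frac sn\Bigr]\le e^{-s}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Fix $m$ and condition on the earlier epochs. Then $S_m$ is fixed and the
rounds of epoch $m$ are i.i.d. Write $n:=n_m$, $d:=d_m$ and
$L:=2^mK=K+|S_m|$, so that $Ld/n=2^{-m}$. Put
\[
  z_t(\pi):=\frac{r_t(a_t)\ind{\pi(x_t)=a_t}}{L\,p_{S_m}(a_t|x_t)},
  \qquad\text{so that}\qquad
  \wh\Rew(\pi)=\frac Ln\sum_{t\in H}\ln\bigl(1+z_t(\pi)\bigr).
\]
Averaging first over $a_t$ shows that $\E[z_t(\pi)]=\Rew(\pi)/L$ and
$\E[z_t(\pi)^2]\le V_{S_m}(\pi)/L$. We apply \eqref{eq:chernoff} three times.
\begin{itemize}
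\item For \eqref{eq:upper}, fix $\pi$ and take $Y_t=\ln(1+z_t(\pi))$,
$u=\Rew(\pi)/L$ and $s=d$.
\item For \eqref{eq:lower}, take $Y_t=-\ln(1+z_t(\piopt))$,
$u=(v_m-\Rew(\piopt))/L$ and $s=d$. This $u$ is valid because
$1/(1+z)\le1-z+z^2$ for $z\ge0$.
\item For \eqref{eq:var}, fix $S$ and take
$Y_t=-1/(1+c_S(x_t,\piopt(x_t)))$, $u=-V_S(\piopt)/2$ and $s=2Ld$. This $u$
is valid because $e^{-w}\le1-w/2$ for $w\in[0,1]$.
\end{itemize}
There are at most $|\Pi|^{2L}$ committees of size $(2^{m+1}-1)K$, and
$|\Pi|e^{-d}\le\delta e^{-m}/12<1$. By a union bound, epoch $m$ fails with
probability at most
\[
  |\Pi|e^{-d}+e^{-d}+\bigl(|\Pi|e^{-d}\bigr)^{2L}
  \le3|\Pi|e^{-d}\le\frac{\delta e^{-m}}4.
\]
The sum over $m\ge0$ is less than $\delta/2$.
\end{proof}

\end{document}
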